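\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\lcp}{\mathrm{LCP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{lem}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}

\title{A Complexity Dichotomy for Recognizing Banded P-Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine, for every fixed band shape, the complexity of deciding
  whether a matrix of that shape is a P-matrix. The problem is
  polynomial for Hessenberg and pentadiagonal matrices. For every band
  not contained in one of these, it is strongly $\coNP$-complete; six
  diagonals suffice. An approximate version is polynomial for every
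  fixed bandwidth but hard for half-bandwidth two.
\end{abstract}

\section{Introduction}
A matrix $M=(m_{ij})\in\R^{n\times n}$ is a \emph{P-matrix} if its
principal minors are all positive. By a theorem of Samelson, Thrall
and Wesler~\cite{STW}, these are exactly the matrices for which the
\emph{linear complementarity problem} $\lcp(M,q)$,
\[
w=q+Mz,\quad w,z\geq 0,\quad w^Tz=0,
\]
has a unique solution for every $q\in\R^n$.

For $r,l\in\{0,1,2,\ldots\}\cup\{\infty\}$, we call $M$
\emph{$(r,l)$-banded} if $m_{ij}=0$ whenever $j-i>r$ or $i-j>l$. The
shapes $(1,\infty)$ and $(\infty,1)$ are called \emph{Hessenberg}, and
$(2,2)$ is called \emph{pentadiagonal}. We use \emph{hexadiagonal} for
the shape $(2,3)$.

G\"artner and Sprecher~\cite{GS} solve $\lcp(M,q)$ for Hessenberg
P-matrices by dynamic programming, and they ask whether a
polynomial-time algorithm exists for wider bands. They also show that
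three standard tractable classes miss some tridiagonal P-matrices.
This raises the question whether banded P-matrices have any
efficiently checkable description. We answer it for all band shapes.
Input matrices are rational throughout.

\begin{thm}\label{thm:main}
  Fix $r$ and $l$, and consider the problem of deciding whether an
  $(r,l)$-banded matrix is a P-matrix.
  \begin{itemize}
  \item[(i)] If $\min\{r,l\}\leq 1$ or $r=l=2$, it can be solved in
    polynomial time.
  \item[(ii)] In all other cases it is $\coNP$-complete, even for
    integer matrices with entries written in unary.
  \end{itemize}
\end{thm}

For unrestricted matrices, $\coNP$-completeness is due to
Coxson~\cite{Coxson}, building on Poljak and Rohn~\cite{PR}; see
also~\cite{Foniok}. Ma, V\'egh and Vladu~\cite{MVV} recently extended
the hardness to every class between the P-matrices and the
P$_0$-matrices (those with nonnegative principal minors).
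Section~\ref{sec:hard} obtains both results with six diagonals.
Related work on bands includes a fast nonsingularity test for
tridiagonal interval matrices~\cite{BCL} and a study of banded
Q-matrices~\cite{PGS}.

We do not settle the algorithmic question of~\cite{GS}. We do rule
out two ways of approaching it. Unless $\NP=\coNP$, no class of
P-matrices with short membership certificates contains all
hexadiagonal P-matrices (Corollary~\ref{cor:np}). And the short
candidate lists used in~\cite{GS} have no hexadiagonal counterpart
(Section~\ref{sec:example}).

\section{Minors and pivots}
For $B\subseteq[n]:=\{1,\ldots,n\}$, let $M_{BB}$ be the submatrix
with rows and columns in $B$, and set $d(B):=\det M_{BB}$, with
$d(\emptyset)=1$. If $k$ is the largest element of $B$ and
$d(B\setminus\{k\})\neq0$, the \emph{pivot} of $B$ is
\[
\pi(B):=\frac{d(B)}{d(B\setminus\{k\})}.
\]
The next two lemmas are well known.

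\begin{lem}\label{lem:pivot}
  In this situation, there is a unique vector $v$ supported on $B$
  with $v_k=1$ and $(Mv)_i=0$ for all $i\in B\setminus\{k\}$. It
  satisfies $(Mv)_k=\pi(B)$.
\end{lem}
\begin{proof}
  With $A=B\setminus\{k\}$, we must have $v_A=-M_{AA}^{-1}M_{Ak}$.
  Then $(Mv)_k$ is the Schur complement of $M_{AA}$ in $M_{BB}$, which
  equals $d(B)/d(A)$.
\end{proof}

\begin{lem}\label{lem:hess}
  A Hessenberg matrix is a P-matrix if and only if $d(I)>0$ for all
  intervals $I=\{j,\ldots,k\}$.
\end{lem}
\begin{proof}
  The maximal intervals of $B$ split $M_{BB}$ into a block triangular
  matrix, so $d(B)$ is the product of their minors.
\end{proof}

\section{The pentadiagonal case}
Let $M$ be pentadiagonal, and suppose that $M_{[k-1][k-1]}$ is a
P-matrix. Then every nonempty subset of $[k]$ has a pivot.

\begin{definition}
  For $j\in[k]$, let $B(j)$ be any set of smallest pivot among the
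  subsets of $[j]$ that contain $j$.
\end{definition}

Thus $M_{[k][k]}$ is a P-matrix if and only if $\pi(B(k))>0$. The sets
$B(k)$ obey almost the same recursion as the optimal bases of
Hessenberg problems in~\cite{GS}.

\begin{thm}\label{thm:penta}
  The set $B(k)$ can be chosen among the intervals $\{j,\ldots,k\}$,
  $j\in[k]$, and the sets
  \[
  B(\ell)\cup\{\ell+2,\ldots,k\},\quad 1\leq\ell\leq k-2.
  \]
\end{thm}
\begin{proof}
  A subset of $[k]$ that contains $k$ and is not an interval has the
  form $A\cup I$, where $I=\{\ell+2,\ldots,k\}$, $A\subseteq[\ell]$
  and $1\leq\ell\leq k-2$. We fix $\ell$ and let $A$ range over all
  subsets of $[\ell]$.

  Set $\rho(A):=1/\pi(A)$ if $\ell\in A$, and $\rho(A):=0$ otherwise.
  In the first case, $\rho(A)$ is the last diagonal entry of
  $M_{AA}^{-1}$. By the choice of $B(\ell)$,
  \begin{equation}\label{eq:range}
  \rho(\emptyset)\leq\rho(A)\leq\rho(B(\ell)).
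  \end{equation}
  The only entries of $M$ that can link $A$ and $I$ are
  $m_{\ell,\ell+2}$ and $m_{\ell+2,\ell}$. Hence the Schur complement
  of $M_{AA}$ in $M_{A\cup I,A\cup I}$ arises from $M_{II}$ by
  subtracting $m_{\ell+2,\ell}\,\rho(A)\,m_{\ell,\ell+2}$ from the
  upper left entry. So there are affine functions $f,g$, independent
  of $A$, with
  \begin{align*}
  d(A\cup I)&=d(A)\,f(\rho(A)),\\
  d((A\cup I)\setminus\{k\})&=d(A)\,g(\rho(A)).
  \end{align*}
  As $M_{[k-1][k-1]}$ is a P-matrix, $g$ is positive at both ends of
  the range (\ref{eq:range}), and therefore on all of it. It follows
  that $f/g$ is monotone there. So $\pi(A\cup I)$ is minimized by
  $A=\emptyset$ or by $A=B(\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  Lemma~\ref{lem:hess} covers $\min\{r,l\}\leq1$. For $r=l=2$, we find
  $B(1),B(2),\ldots$ in turn by comparing the candidates of
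  Theorem~\ref{thm:penta}, and we reject as soon as $\pi(B(k))\leq0$.
  This takes at most $n(n+1)$ pivot evaluations, each a quotient of
  two minors of the input.
\end{proof}

\section{A hexadiagonal family}\label{sec:family}
We now construct matrices in which the sign of each principal minor is
known. Most minors will be positive, and the others will test whether
a signed sum of given numbers vanishes.

Let $p\geq2$ and $\alpha:=1/(200p^3)$, and choose numbers
\[
a_2,\ldots,a_p,\delta\in[0,\alpha].
\]
We name the $n=3p-3$ coordinates of a vector $v$, in this order,
\[
y_1,\ x_2,y_2,u_2,\ \ldots,\ x_{p-1},y_{p-1},u_{p-1},\ x_p,y_p,
\]
and we use the same names for rows and columns. Define linear forms in
$v$ by $g_1:=0$, $\varphi_1:=y_1$ and
\[
g_k:=x_k-y_k-2u_k\quad(2\leq k<p).
\]
For $2\leq k\leq p$, put $s_k:=x_k-y_k$ and
\begin{align}
\varphi_k&:=\frac{y_k-y_{k-1}+2a_ks_k}{1+a_k^2},\label{eq:phi}\\
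\psi_k&:=\frac{x_k-y_{k-1}-(1-2a_k)g_{k-1}}{1+a_k-a_k^2}.\label{eq:psi}
\end{align}
The matrix $M=M(a,\delta)$ is defined by listing the entries of $Mv$:
\[
\begin{array}{lll}
\text{row }x_k: & \psi_k-\varphi_k & (2\leq k\leq p),\\
\text{row }y_k: & \varphi_k-\psi_{k+1} & (1\leq k<p),\\
\text{row }y_p: & \varphi_p-y_p/(p-\delta), & \\
\text{row }u_k: & u_k-s_k & (2\leq k<p).
\end{array}
\]
Row $x_k$ involves only coordinates from $x_{k-1}$ to $y_k$, row $y_k$
only those from $y_{k-1}$ to $x_{k+1}$, and row $u_k$ only
$x_k,y_k,u_k$; these ranges are truncated at the two ends of $v$. So
$M$ is hexadiagonal.

We call an index set \emph{full} if it contains all $x_k$ and all
$y_k$. A full set is determined by signs
$\sigma_2,\ldots,\sigma_{p-1}$, where $\sigma_k=-1$ if the set
contains $u_k$ and $\sigma_k=1$ otherwise. Its \emph{signed sum} is
\[
S:=\sum_{k=2}^p\sigma_k\sigma_{k+1}\cdots\sigma_{p-1}\,a_k.
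\]
Every sum $\pm a_2\pm\cdots\pm a_{p-1}+a_p$ occurs in this way.

\begin{thm}\label{thm:signs}
  Let $M=M(a,\delta)$. If $B$ is not full, then $d(B)>0$. If $B$ is
  full with signed sum $S$, then $d(B)$ has the sign of $S^2-\delta$.
\end{thm}

We start with the case $a=0$, $\delta=0$. For $\lambda\in[0,1]$, let
$N^\lambda$ be the matrix obtained in this case when each $g_k$ is
replaced by $\lambda g_k$. With $y_0:=0$, its rows are
\[
\begin{array}{ll}
x_k: & s_k-\lambda g_{k-1},\\
y_k: & 2y_k-y_{k-1}-x_{k+1}+\lambda g_k\quad(k<p),\\
y_p: & (1-1/p)y_p-y_{p-1},\\
u_k: & u_k-s_k.
\end{array}
\]

\begin{lem}\label{lem:inverse}
  If $B$ is nonempty and not full, then $N^\lambda_{BB}$ is
  invertible, and $\|(N^\lambda_{BB})^{-1}\|_\infty\leq9p^3$.
\end{lem}
\begin{proof}
  Let $v$ be supported on $B$, with $|(N^\lambda v)_i|\leq1$ for all
  $i\in B$. Both claims follow if we show $\|v\|_\infty\leq9p^3$. Put
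  \[
  Y:=\max_{k\in[p]}\frac{|y_k|}{k},\qquad e_k:=kY-|y_k|\geq0,
  \]
  with $e_0=0$.

  Either $u_k=0$ or $|u_k-s_k|\leq1$, so $|g_k|\leq|s_k|+2$. If
  $x_k\in B$, then $|s_k|\leq|g_{k-1}|+1$. If $x_k\notin B$, then
  $|s_k|=|y_k|\leq kY$. Starting from $g_1=0$, induction gives
  \begin{equation}\label{eq:sg}
  |s_k|\leq kY+3k-2,\quad |g_k|\leq kY+3k.
  \end{equation}

  Call $k\in[p]$ \emph{broken} if $y_k\notin B$, or if $k<p$ and
  $x_{k+1}\notin B$. Since $B$ is not full, a broken index exists.
  Every broken $k$ satisfies
  \begin{equation}\label{eq:broken}
  Y\leq2e_k+3p.
  \end{equation}
  Indeed, if $y_k\notin B$, then $e_k=kY$. Otherwise $x_{k+1}=0$, and
  row $y_k$ together with (\ref{eq:sg}) yields
  $2|y_k|\leq(2k-1)Y+3k+1$.

  If $k<p$ is not broken, adding rows $y_k$ and $x_{k+1}$ shows that
  $|2y_k-y_{k-1}-y_{k+1}|\leq2$, and hence
  \begin{equation}\label{eq:second}
  e_{k-1}-2e_k+e_{k+1}\leq2.
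  \end{equation}
  If $p$ is not broken, row $y_p$ yields
  \begin{equation}\label{eq:end}
  e_{p-1}\leq e_p+1.
  \end{equation}

  Take $j\in[p]$ with $e_j=0$ and walk from $j$ to a nearest broken
  index $k$. By (\ref{eq:second}) or (\ref{eq:end}), the first step,
  if there is one, increases $e$ by at most $2$. By (\ref{eq:second}),
  the $i$th step increases it by at most $2i$. Hence $e_k\leq p(p-1)$,
  and (\ref{eq:broken}) gives $Y\leq3p^2$. Now $|y_k|\leq3p^3$ and
  $|s_k|\leq6p^3$ for all $k$. Since $x_k=y_k+s_k$ and
  $|u_k|\leq|s_k|+1$, the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
  Let $B$ be nonempty and not full. We first consider $N^0$. Its
  columns $u_k$ are those of the identity matrix, so the indices $u_k$
  can be deleted without changing principal minors. What remains has
  the form $2I-Q$ with $Q\geq0$. The matrix $Q$ is irreducible, as its
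  digraph contains the triangles
  \[
  y_k\to x_{k+1}\to y_{k+1}\to y_k.
  \]
  The positive vector given by $x_k=y_k=k$ lies in the kernel of
  $2I-Q$. By the Perron--Frobenius theorem, $Q$ has spectral radius
  $2$, and its proper principal submatrices have smaller spectral
  radius. Hence $\det N^0_{BB}>0$. Lemma~\ref{lem:inverse} and
  continuity in $\lambda$ give $\det N^1_{BB}>0$.

  Next we compare $M$ with $N^1$. Let $\varphi_k^0,\psi_k^0$ be the
  forms (\ref{eq:phi}), (\ref{eq:psi}) for $a_k=0$. Then
  \begin{align*}
  \varphi_k-\varphi_k^0&=\frac{2a_ks_k-a_k^2\varphi_k^0}{1+a_k^2},\\
  \psi_k-\psi_k^0&=\frac{2a_kg_{k-1}-(a_k-a_k^2)\psi_k^0}{1+a_k-a_k^2}.
  \end{align*}
  The coefficient vectors of $s_k,\varphi_k^0,g_{k-1},\psi_k^0$ have
  $1$-norms at most $2,2,4,4$. So the two differences have $1$-norms
  at most $5\alpha$ and $12\alpha$. Moreover,
  $0\leq1/(p-\delta)-1/p\leq\alpha$. Therefore
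  \[
  \|M-N^1\|_\infty\leq17\alpha<\frac1{9p^3}.
  \]
  By Lemma~\ref{lem:inverse}, every matrix on the segment from
  $N^1_{BB}$ to $M_{BB}$ is invertible. This proves $d(B)>0$.

  Now let $B$ be full. We have just shown $d(B\setminus\{y_p\})>0$, so
  $d(B)$ has the sign of $\pi(B)$. Let $v$ be the vector of
  Lemma~\ref{lem:pivot}. The rows $x_k$, and the rows $y_k$ with
  $k<p$, say that
  \[
  \varphi_1=\psi_2=\varphi_2=\cdots=\psi_p=\varphi_p=:\tau.
  \]
  We have $u_k=s_k$ if $u_k\in B$ and $u_k=0$ otherwise, so
  $g_k=\sigma_ks_k$. Clearing denominators in (\ref{eq:phi}) and
  (\ref{eq:psi}) and subtracting, we get
  \[
  a_k(1-2a_k)\tau=(1-2a_k)(s_k-g_{k-1}),
  \]
  that is, $s_k=g_{k-1}+a_k\tau$. Thus $s_k=\tau S_k$, where $S_1:=0$,
  $S_2:=a_2$ and $S_k:=\sigma_{k-1}S_{k-1}+a_k$ for $k\geq3$. Note
  that $S_p=S$ and $(S_k-a_k)^2=S_{k-1}^2$. Equation (\ref{eq:phi})
  becomes
  \begin{align*}
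  y_k-y_{k-1}&=\tau(1+a_k^2-2a_kS_k)\\
  &=\tau(1+S_{k-1}^2-S_k^2).
  \end{align*}
  Summing and using $y_1=\tau$, we find $1=y_p=\tau(p-S^2)$. Row $y_p$
  now gives
  \[
  \pi(B)=\frac1{p-S^2}-\frac1{p-\delta}.
  \]
  Since $S^2$ and $\delta$ are below $1$, this has the sign of
  $S^2-\delta$.
\end{proof}

\section{Hardness}\label{sec:hard}
The problem \textsc{Partition} asks whether given positive numbers can
be signed so that their sum is zero. Wojtczak~\cite{Woj} proved that
it is strongly $\NP$-complete for \emph{rational} numbers: it stays
$\NP$-complete when numerators and denominators are written in unary.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
  A set $B$ with $d(B)\leq0$ certifies a negative answer, so the
  problem is in $\coNP$. Transposition preserves principal minors. We
  may thus assume $r\geq2$ and $l\geq3$, and it suffices to treat
  hexadiagonal matrices.

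  Take a unary rational instance $a_2,\ldots,a_p$ of
  \textsc{Partition}. After dividing all numbers by a common,
  polynomially bounded integer, we have $a_k\leq\alpha$. By
  Theorem~\ref{thm:signs}, $M(a,0)$ is a P-matrix if and only if no
  signed sum is zero.

  Each row of $M(a,0)$ depends on at most two of the $a_k$. Its
  entries therefore have a polynomially bounded common denominator.
  Multiplying each row by this denominator preserves the signs of all
  principal minors, and it yields polynomially bounded integer
  entries.
\end{proof}

\begin{cor}\label{cor:np}
  Let $\mathcal C$ be a class of P-matrices whose membership problem
  is in $\NP$. If $\mathcal C$ contains all rational hexadiagonal
  P-matrices, then $\NP=\coNP$.
\end{cor}
\begin{proof}
  On hexadiagonal inputs, membership in $\mathcal C$ is the
  $\coNP$-complete problem of Theorem~\ref{thm:main}(ii).
\end{proof}

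The next statement applies in particular to sufficient matrices.

\begin{cor}
  Let $\mathcal C$ contain all P-matrices and consist of
  P$_0$-matrices. Then membership in $\mathcal C$ is $\coNP$-hard for
  hexadiagonal matrices with entries written in binary.
\end{cor}
\begin{proof}
  In the reduction above, let $D$ be the product of the denominators
  of the $a_k$, and use $\delta=1/(2D^2)\leq\alpha$. A nonzero signed
  sum has $S^2>\delta$. So $M(a,\delta)$ is a P-matrix if no signed
  sum is zero, and it has a negative principal minor otherwise.
\end{proof}

\section{A hexadiagonal example}\label{sec:example}
For a nondegenerate problem with a lower Hessenberg P-matrix, the
algorithm of~\cite{GS} finds the support of the solution $z$ in a list
of $n+1$ candidates. That list is built from smaller subproblems, so it
does not depend on the last entry of $q$. With six diagonals, such a
list may have to be exponentially long. Our example uses repeated
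folding, in the spirit of Murty's dense triangular
examples~\cite{Murty}.

\begin{lem}
  For every $p\geq3$, there are a hexadiagonal P-matrix $M$ of order
  $3p-3$ and a vector $q$ such that varying only the last entry of $q$
  produces strictly complementary solutions of $\lcp(M,q)$ with
  $2^{p-2}$ different supports.
\end{lem}
\begin{proof}
  Take $M=M(a,0)$ with $a_2=\alpha$ and $a_3=\cdots=a_p=0$. All signed
  sums are $\pm\alpha$, so $M$ is a P-matrix. For $\tau\in[1,2]$, let
  $q$ have the entry $c_k:=\alpha(1+2^{1-k})$ in row $u_k$, the entry
  $-\alpha^2\tau/p$ in the last row, and zeros elsewhere.

  Define $z$ by $y_1=\tau$, $s_2=\alpha\tau$ and, for $k\geq2$,
  \begin{align*}
  y_k&=(k-\alpha^2)\tau, & x_k&=y_k+s_k,\\
  u_k&=\max\{0,s_k-c_k\}, & s_{k+1}&=s_k-2u_k,
  \end{align*}
  where the second line applies to $k<p$. Then all $\varphi_k$ and
  $\psi_k$ equal $\tau$, so $w=q+Mz$ vanishes in the rows $x_k$ and
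  $y_k$. In row $u_k$ it equals $\max\{0,c_k-s_k\}$.

  The map $s_k\mapsto s_{k+1}=c_k-|s_k-c_k|$ sends each half of
  $J_k:=[\alpha,\alpha(1+2^{2-k})]$ onto $J_{k+1}$. As $s_2\in J_2$,
  all $s_k$, $x_k$ and $y_k$ are positive, and $(w,z)$ is the
  solution. While $\tau$ runs through $[1,2]$, $s_2$ runs through
  $J_2$. Hence every pattern of strict signs of $s_k-c_k$,
  $2\leq k<p$, occurs.
\end{proof}

\section{Beyond exact recognition}
The matrices of Section~\ref{sec:family} rely on exact cancellation.
We finally determine for which bands this is necessary for hardness.

Call $M$ \emph{$\eta$-robust} if every matrix $M'$ with
$|m'_{ij}-m_{ij}|\leq\eta|m_{ij}|$ for all $i,j$ is a P-matrix. In
\emph{approximate recognition}, we are given $M$ and a positive
integer $K$ in unary. We must accept if $M$ is $(1/K)$-robust and
reject if $M$ is not a P-matrix. In the remaining case, either answer
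is allowed.

\begin{thm}
  Fix $r$ and $l$. Approximate recognition of $(r,l)$-banded
  P-matrices can be done in polynomial time if $\min\{r,l\}\leq1$ or
  if $r$ and $l$ are both finite. In all other cases it is
  $\coNP$-hard.
\end{thm}
\begin{proof}
  The case $\min\{r,l\}\leq1$ follows from Theorem~\ref{thm:main}(i).

  Let $r,l$ be finite. We combine rounding with dynamic programming, a
  standard method for sparse problems (compare~\cite{BM}). By a
  theorem of Fiedler and Pt\'ak~\cite{FP}, $M$ fails to be a P-matrix
  if and only if some $v\neq0$ satisfies $v_i(Mv)_i\leq0$ for all $i$.
  Once the signs of $v$ are fixed, these conditions are linear. So we
  may assume $K\leq|v_i|\leq2^EK$ for all nonzero $v_i$, where $E$ is
  a polynomial in the input length. Round each coordinate towards zero
  to the set
  \[
  F:=\{0\}\cup\{\pm j2^e: K\leq j<2K,\ 0\leq e\leq E\},
  \]
  where $j,e$ are integers. The result $\tilde v\neq0$ has the signs
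  of $v$, and $|v_j-\tilde v_j|\leq|\tilde v_j|/K$. Hence, for
  all $i$,
  \begin{equation}\label{eq:approx}
  \sgn(\tilde v_i)(M\tilde v)_i\leq\frac1K\sum_j|m_{ij}\tilde v_j|.
  \end{equation}
  Conversely, suppose that $\tilde v\neq0$ satisfies
  (\ref{eq:approx}), and set
  \[
  m'_{ij}:=m_{ij}-\sgn(\tilde v_i\tilde v_j)\,|m_{ij}|/K.
  \]
  Then $\tilde v_i(M'\tilde v)_i\leq0$ for all $i$, so $M$ is not
  $(1/K)$-robust.

  We may therefore reject exactly if (\ref{eq:approx}) has a nonzero
  solution in $F^n$. Each inequality involves at most $r+l+1$
  consecutive coordinates. A sweep that remembers the last $r+l$
  coordinates, and whether a nonzero one has occurred, decides this
  with $O(n|F|^{r+l+1})$ inequality tests.

  For hardness, it suffices to treat $(r,l)=(2,\infty)$.
  Following~\cite{PR}, we start from \textsc{Max-Cut}: does a graph
  with $\nu$ vertices and $\mu\geq1$ edges have a cut of at least
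  $c\geq1$ edges? Let $L$ be its Laplacian. As $L$ is positive
  semidefinite, the Cauchy--Schwarz inequality shows that the maximum
  of $\zeta^TL\xi$ over $\xi,\zeta\in\{0,1\}^\nu$ is attained with
  $\xi=\zeta$. It thus equals the size of a maximum cut.

  Name $4\nu+1$ indices by $b_j=2j+1$ for $0\leq j\leq2\nu$, and
  $f_i=2i$, $h_i=2\nu+2i$ for $i\in[\nu]$. Let $M=I-W$, where $W$
  vanishes except for
  \begin{align*}
  W_{b_jb_{j+1}}&=1, & W_{b_{2\nu}h_j}&=1/(c-\tfrac12),\\
  W_{h_jf_i}&=L_{ji}, & W_{f_ib_0}&=1.
  \end{align*}
  Only entries of the first kind lie above the diagonal, so $M$ is
  $(2,\infty)$-banded. Every directed cycle of $W$ consists of all
  $b_j$, one $h_j$ and one $f_i$. In particular, no two cycles are
  disjoint. Hence $d(B)=1$ if $B$ misses some $b_j$, and otherwise
  \[
  d(B)=1-\frac{\zeta^TL\xi}{c-1/2},
  \]
  where $\xi$ and $\zeta$ indicate the $f_i$ and $h_j$ in $B$. If a
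  cut of at least $c$ edges exists, $M$ is not a P-matrix.

  Otherwise $\zeta^TL\xi\leq c-1$ always holds. Set
  $K=100\mu(2\nu+3)$. Perturb the entries of $M$ by relative errors of
  at most $1/K$, and divide each row by its diagonal entry. Each cycle
  has length $2\nu+3$, so its weight changes by a relative error of at
  most
  \[
  \Bigl(\frac{K+1}{K-1}\Bigr)^{2\nu+3}-1\leq e^{0.03/\mu}-1<\frac1{8\mu}.
  \]
  Since $\sum_{i,j}|L_{ij}|=4\mu$, the numerator $\zeta^TL\xi$ changes
  by less than $1/2$. All principal minors stay positive, and $M$ is
  $(1/K)$-robust.
\end{proof}

Our hardness results concern recognizing the P-property. They do not
exclude a polynomial-time algorithm that solves $\lcp(M,q)$ for every
fixed bandwidth when that property is promised.

\end{document}
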